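# Learning Several Causal Effects via One Weighted Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting turns an observational sample into one from which a causal effect can be learned by regression. Jung, Tian and Bareinboim showed that suitable weights exist for every identifiable effect, but their weights change from one effect to the next. This paper asks when a single weight function serves a whole list of effects, with different treatments and outcomes. We give a sound and complete polynomial-time criterion, obtained by gluing copies of the causal graph. We then determine exactly what is lost when the criterion fails. The worst-case bias of the best single weight is $1-1/\chi_f$, where $\chi_f$ is the fractional chromatic number of the conflicts among the effects. Every pattern of conflicts occurs, and deciding whether two weights suffice is NP-complete. For three or more direct causes of one outcome, the graph guarantees a common weight only when no weighting is needed at all. Finally, a linear program learns common weights from finite samples.

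## 1 Introduction

An observational study is rarely used to answer just one causal question. For each question taken alone, the theory is mature. Complete algorithms decide whether $P(\mathbf y|do(\mathbf x))$ is determined by a causal graph $G$ and the observed distribution $P(\mathbf v)$ [10, 12, 13]. Under the back-door condition, inverse probability weights create a population in which the effect is an ordinary conditional distribution [11]. Jung, Tian and Bareinboim [5] extended this to every identifiable effect. Their algorithm wID returns a weight $\mathcal W$ for which the effect is a conditional of $P^{\mathcal W}=\mathcal W P$, so that it can be learned by weighted empirical risk minimization (WERM).

It would be useful to do this once for many effects. A dataset could be released with one column of weights, or one probabilistic model could be trained to answer several causal queries by conditioning. Common weights have been constructed for several factorial contrasts of one joint treatment [17], and for isolating the partial effects of features [6]. Epidemiologists, on the other hand, warn against reading several total effects from one regression, a mistake known as the Table 2 fallacy [15]. We know of no result that says which lists of effects a common weight can represent.

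A second line of work studies when given marginals [14] or conditionals [1] belong to one joint distribution. Its causal versions merge partial information into one causal model [3, 4]. Our effects already come from one causal model. We need to know when the graph guarantees that they are also the conditionals of one distribution.

**Example 1.** Let $X_1\to Y\leftarrow X_2$, with a hidden confounder $X_1\leftrightarrow X_2$. The weight $\mathcal W=P(x_1)P(x_2)/P(x_1,x_2)$ gives $P^{\mathcal W}(y|x_i)=P(y|do(x_i))$ for both treatments.

Now replace the confounder by an arrow $X_1\to X_2$, and take all variables binary. Let $X_1$ be a fair coin and let $X_2=X_1$ with probability $3/4$. Let $Y=1$ with probability $3/4$ if $X_1=X_2$, and with probability $1/4$ otherwise. For all treatment values,

$$P(Y=1|do(x_1))=5/8,\qquad P(Y=1|do(x_2))=1/2 .$$

A common weight would make $P^{\mathcal W}(Y=1)$ equal to both numbers. None exists, although both effects are identifiable and there is no hidden confounder. $\square$

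This paper settles the question for arbitrary graphs and arbitrary lists of effects. The contributions are the following.

1. We give a sound and complete algorithm for the existence of a common weight (Theorem 1). For single treatments of one outcome, it reduces to a path condition (Theorem 2).
2. We find the exact worst-case trade-off among the biases of a single weight, and the least number of weights that removes all bias (Theorem 3). Every conceivable pattern of conflicts occurs (Theorem 4).
3. We give a procedure that learns a common weight from samples, with a finite-sample guarantee (Theorem 5).

All proofs are in the Appendix.

## 2 Preliminaries

**Structural Causal Models.** A causal graph $G$ is a directed acyclic graph on observed nodes $\mathbf V$ and parentless latent nodes $\mathbf U$. Each $V\in\mathbf V$ has a private latent parent $U_V$. A bidirected edge abbreviates a latent with two children, and latents with more children are allowed.

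A *model* on $G$ gives the latents arbitrary independent distributions. It gives each $V\in\mathbf V$ a finite domain and a mechanism $f_V$, which is a function of the parents $Pa(V)$. The model is *positive* if $P(\mathbf v)>0$ for all $\mathbf v$. We write $N_{\mathbf x}(\mathbf u)$ for the value of node $N$ under $do(\mathbf x)$ when $\mathbf U=\mathbf u$.

**Notations.** We fix $k$ *queries* $(\mathbf X_i,\mathbf Y_i)$, $i\in[k]$. Each consists of disjoint sets of observed treatments and outcomes, and $\mathbf X_i$ may be empty. Its effect is $K_i(\mathbf y_i|\mathbf x_i)=P(\mathbf y_i|do(\mathbf x_i))$.

Let $\mathbf A_i$ be the set of nodes, observed or latent, that have a directed path to $\mathbf Y_i$ containing no node of $\mathbf X_i$. Thus $\mathbf Y_i\subseteq\mathbf A_i$, and all parents of nodes of $\mathbf A_i$ lie in $\mathbf A_i\cup\mathbf X_i$. The number of nodes and arrows of $G$ is $|G|$.

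As in [5], a *weight* is a function $\mathcal W(\mathbf v)>0$ with $\mathbb E_P[\mathcal W]=1$. In a positive model, the weighted distributions $P^{\mathcal W}$ are exactly the strictly positive distributions.

**Definition 1 (Shareable queries).** A weight $\mathcal W$, or its distribution $P^{\mathcal W}$, *serves* query $i$ if

$$P^{\mathcal W}(\mathbf x_i,\mathbf y_i)=P^{\mathcal W}(\mathbf x_i)\,K_i(\mathbf y_i|\mathbf x_i)\quad\text{for all }\mathbf x_i,\mathbf y_i. \tag{1}$$

A set $S\subseteq[k]$ is *shareable* if every positive model on $G$ has a weight that serves all $i\in S$.

The representation in [5] may condition on additional covariates. Averaging them out gives (1), so allowing them would make no further sets shareable.

Definition 1 does not assume identifiability. When the effects are identifiable, (1) is a linear system in $\mathcal W$ whose coefficients are determined by $P$. A common weight can then be computed from $P$ whenever one exists.

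**Definition 2 (Bias).** The *bias* of a distribution $\widetilde P$ for query $i$ is

$$e_i(\widetilde P)=\frac12\sum_{\mathbf x_i,\mathbf y_i}\Big|\widetilde P(\mathbf x_i,\mathbf y_i)-\widetilde P(\mathbf x_i)K_i(\mathbf y_i|\mathbf x_i)\Big| .$$

This is the total variation distance between the conditional distribution and the effect, averaged over treatments. It lies in $[0,1]$ and is convex in $\widetilde P$.

## 3 Representing Several Causal Effects by One Weighted Distribution

Each query describes how its outcomes must be generated in the weighted population: take the treatments as found, draw latents independently of them, and run the mechanisms. Algorithm 1 tries to satisfy all these descriptions together. Its main rule, (R2), reflects the fact that a variable might record all its inputs. Two descriptions of the same value must then agree on those inputs.

---

**Algorithm 1:** Glue$(G,S)$

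1. Create a *public copy* $V^0$ of each $V\in\mathbf V$. For each $i\in S$, create a copy $N^i$ of each $N\in\mathbf A_i$. For $X\in\mathbf X_i$, let $X^i$ be another name for $X^0$.
2. Compute the finest equivalence relation $\sim$ on the copies such that, for all $i,j\in S$:
   - **(R1)** $Y^i\sim Y^0$ for every $Y\in\mathbf Y_i$;
   - **(R2)** if $V\in\mathbf A_i\cap\mathbf A_j$ and $V^i\sim V^j$, then $N^i\sim N^j$ for every $N\in Pa(V)$.
3. Form the *glued graph* $G^S$. Its nodes are the classes $[\cdot]$ of $\sim$. Its arrows are $[N^i]\to[V^i]$ for $i\in S$, $V\in\mathbf A_i$ and $N\in Pa(V)$.
4. If $G^S$ has a directed path from $[U^i]$ to $[X^0]$ for some $i\in S$, latent $U\in\mathbf A_i$ and $X\in\mathbf X_i$, **return** CONFLICT. Otherwise **return** $G^S$.

---

We call a path as in Line 4 a *conflict* of $S$. Rule (R2) is the decomposition step of term unification [9]. It runs opposite to the merging rule for counterfactual graphs [12], where equal parents force equal children. Building a distribution from copies of mechanisms is the idea behind the inflation technique [16].

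Only copies of the same node are merged, so $G^S$ is acyclic. By (R2), a class $[V^i]$ with $V\in\mathbf A_i$ has exactly one parent for each parent of $V$. Every other observed class is a parentless singleton $\{V^0\}$, which we call *free*.

Given a model, assign each latent class an independent draw of its latent, and each free class an independent uniform value. Evaluate the remaining classes with the mechanisms $f_V$. The law of the public copies is the *glued distribution*.

**Lemma 1 (Gluing yields a weight).** *If $S$ has no conflict, then in every positive model the glued distribution is strictly positive and serves every $i\in S$.*

The next lemma is a quantitative converse. In a suitable model, no distribution does better than serving a randomly chosen conflict-free set of queries.

**Lemma 2 (A hardest model).** *For every $\delta>0$ there is a positive model on $G$ with the following property. For every distribution $\widetilde P$ on its observed variables, there is a random conflict-free set $T\subseteq[k]$ such that*

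$$e_i(\widetilde P)\ge \Pr(i\notin T)-\delta\qquad\text{for all } i\in[k].$$

**Theorem 1 (Soundness and completeness of Algorithm 1).** *A set of queries is shareable if and only if it has no conflict. This can be decided in time $O(k^2|G|)$.*

Consider Example 1 again. In both graphs, (R1) gives $Y^1\sim Y^2$, and (R2) then gives $X_1^0\sim X_1^2$ and $X_2^0\sim X_2^1$. In the first graph, the two copies of the confounder stay separate. There is no conflict, and the glued distribution is $P(x_1)P(x_2)P(y|x_1,x_2)$. In the second graph, $[U_{X_1}^2]\to[X_1^0]\to[X_2^0]$ is a conflict.

The model in Lemma 2 has large domains. The standard counterexamples to identifiability use binary variables [12], but here growing domains cannot be avoided.

**Proposition 1 (No fixed domain size suffices).** *For every $q\ge2$ there is a graph without hidden confounders, and a non-shareable set of queries, such that every positive model with domains of size at most $q$ has a common weight.*

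**Several treatments of one outcome.** The setting of the Table 2 fallacy has a simpler answer, for which binary variables do suffice. Call $X$ *confounded* in a graph if some latent has two directed paths to $Y$ in that graph, one through $X$ and one avoiding $X$. Let $G_j$ be the graph of an experiment that randomizes $X_j$: all arrows into $X_j$ are deleted except the one from $U_{X_j}$.

**Theorem 2 (One outcome).** *Let $X_1,\dots,X_k$ be distinct observed proper ancestors of $Y$. The following are equivalent.*

1. *The queries $(X_1,Y),\dots,(X_k,Y)$ are shareable.*
2. *Every positive model with binary observed variables has a weight with $\mathbb E_{P^{\mathcal W}}[Y|x_i]=\mathbb E[Y|do(x_i)]$ for all $i$ and $x_i$.*
3. *For all $i\ne j$, the treatment $X_i$ is not confounded in $G_j$.*

Thus randomizing any one treatment must leave each of the others either unconfounded or without effect. The proof also shows that failure occurs at distributions arbitrarily close to uniform, so poor overlap is not its cause.

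**Corollary 1 (Three direct causes).** *If $k\ge3$ and every $X_i$ is a parent of $Y$, the queries $(X_i,Y)$ are shareable if and only if no $X_i$ is confounded in $G$. In that case $\mathcal W\equiv1$ already serves them.*

## 4 Learning Several Causal Effects via Weighted Empirical Risk Minimization

### 4.1 Learning Setup: The Price of Sharing

For a loss $\ell$ with values in $[0,1]$, WERM for query $i$ minimizes $\mathbb E_{\widetilde P}[\ell(h(\mathbf X_i),\mathbf Y_i)]$ over hypotheses $h$, where $\widetilde P$ is the weighted sample or population. The intended objective is the causal risk

$$\sum_{\mathbf x_i}\widetilde P(\mathbf x_i)\,\mathbb E\big[\ell(h(\mathbf x_i),\mathbf Y_i)\,\big|\,do(\mathbf x_i)\big]. \tag{2}$$

The two risks differ by at most $e_i(\widetilde P)$ for every $h$. Over any hypothesis class, the WERM solution therefore has excess causal risk at most $2e_i(\widetilde P)$.

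When the queries conflict, one might still hope for a compromise weight with small bias for all of them. Let $\chi$ be the least number of shareable sets that cover $[k]$. Its fractional version is

$$\chi_f=\min\Big\{\sum_{T\text{ shareable}}a_T\;:\;a_T\ge0,\ \ \sum_{T\ni i}a_T\ge1\text{ for all }i\Big\}.$$

By Theorem 1, these are the chromatic and fractional chromatic numbers of the hypergraph of conflicting sets.

**Theorem 3 (Exact trade-off).**

1. *For every random shareable set $T$ and every positive model, some weight satisfies $e_i(P^{\mathcal W})\le\Pr(i\notin T)$ for all $i$.*
2. *For every $\delta>0$ there is a positive model in which every weight satisfies $e_i(P^{\mathcal W})\ge\Pr(i\notin T)-\delta$ for all $i$, for some random shareable set $T$ depending on the weight.*
3. *With the supremum taken over positive models on $G$,*
$$\sup_{M}\ \inf_{\mathcal W}\ \max_i\ e_i(P^{\mathcal W})=1-\frac1{\chi_f}.$$
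4. *In every positive model, $\chi$ weights suffice to serve all the queries. In some positive model, fewer do not.*

In the worst case, then, the best compromise is to mix populations, each of which is exact for some of the queries. The next result shows that the graph can impose any pattern of conflicts.

**Theorem 4 (Every pattern occurs).** *Let $\Delta$ be a family of subsets of $[k]$ that contains all singletons and is closed under taking subsets. There is a graph without hidden confounders, with $k$ queries, whose shareable sets are exactly $\Delta$.*

*Even when every query is identifiable, it is NP-complete to decide whether $\chi\le2$. It is NP-hard to compute $1-1/\chi_f$, and NP-hard to approximate $\chi$ within a factor $k^{1-\epsilon}$ for any fixed $\epsilon>0$.*

### 4.2 Learning Algorithm

Suppose that the effects are identifiable and that $\mathcal D=\{\mathbf V_{(t)}\}_{t=1}^m$ is an i.i.d. sample from $P$. Algorithm 2 chooses one weight per observation by direct optimization, in the manner of balancing weights [18].

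---

**Algorithm 2:** Shared-WERM$(\mathcal D,G,c)$

1. Estimate each effect separately by a conditional distribution $\widehat K_i$. Let $\hat e_i$ be the bias computed with $\widehat K_i$ in place of $K_i$.
2. For $w\in[\frac1{2c},2c]^m$ with mean one, let $\widehat P^w$ put mass $w_t/m$ on $\mathbf V_{(t)}$. Choose $\hat w$ among these vectors to minimize $\max_i\hat e_i(\widehat P^w)$.
3. **Return** $\hat w$, to be used in WERM for every query.

---

Let $d$ be the largest number of values of any pair $(\mathbf X_i,\mathbf Y_i)$. Line 2 is a linear program with $O(m+kd)$ variables and constraints.

**Theorem 5 (Learning guarantee).** *Fix a weight $\mathcal W$ with values in $[1/c,c]$, and fix $\delta\in(0,1)$. Let $\varepsilon$ be the largest total variation distance between $\widehat K_i(\cdot|\mathbf x_i)$ and $K_i(\cdot|\mathbf x_i)$. Suppose that*

$$\gamma:=\sqrt{cd/m}+c\sqrt{2\log(k/\delta)/m}\le 1/2 .$$

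*Then, with probability at least $1-\delta$,*

$$\max_i e_i(\widehat P^{\hat w})\le\max_i e_i(P^{\mathcal W})+2\gamma+2\varepsilon .$$

Identification formulas are smooth at a positive $P$, so plug-in estimates give $\varepsilon=O_p(m^{-1/2})$. For shareable queries and sufficiently large $c$, one weighted sample therefore gives excess causal risk $O_p(m^{-1/2})$ for all queries at once. The required $c$ depends on the model and may be large.

## 5 Examples

The first two examples use the graphs of Examples 1 and 2 in [5].

**Example 2 (Surrogate endpoint).** Take $W\to R\to X\to Y$ with $W\leftrightarrow X$ and $W\leftrightarrow Y$. Evaluating the surrogate $X$ involves the effects of $R$ on $X$, of $X$ on $Y$, and of $R$ on $Y$. The weight $P(r)/P(r|w)$ serves all three, because it randomizes $R$ and leaves $X$ unconfounded. $\square$

**Example 3 (Job training).** Sign-up $X$ affects participation $Z$, which affects earnings $Y$. The covariates $W$ affect all three, and $W,X,Y$ are pairwise confounded. The effects of sign-up and of participation are both identifiable. After $X$ is randomized, however, $W$ still confounds $Z$. By Theorem 2 the two effects are not shareable, and by Theorem 3 the best common weight has worst-case bias $1/2$. $\square$

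**Example 4 (An unidentifiable glued distribution).** Take $X\to Y_1$ and $Y_1\leftrightarrow Y_2\leftrightarrow Y_3\leftrightarrow X$. The effects of $X$ on the three pairs of outcomes are identified by $P(y_1,y_2|x)$, $P(y_2,y_3)$ and $P(y_1|x)P(y_3)$. They have no conflict. The glued distribution has conditional $P(y_1,y_2,y_3|do(x))$, which is not identifiable because a bidirected path joins $X$ to its child [13]. It nevertheless certifies that (1) has a positive solution, and a solution can then be computed from $P$. $\square$

**Example 5 (The form of the confounding matters).** Let $A,B,C$ have no arrows among them, and ask for $P(a,b)$, $P(b,c)$ and $P(c|do(a))$. With three pairwise confounders there is no conflict, and gluing produces the cut inflation of [16]. With one confounder of all three variables, its copies merge and a conflict appears. Unlike identifiability, shareability therefore depends on more than which pairs of variables are confounded. $\square$

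## 6 Conclusion

We characterized the lists of causal effects that one weighted distribution can represent. The same graphical test determines how many weights a list needs and the worst-case bias of using only one. The results concern unconditional effects in positive models with finite observed domains. We leave open the corresponding criteria for conditional effects $P(\mathbf y|do(\mathbf x),\mathbf z)$, and for general lists of queries when the domain sizes are prescribed.

## Appendix: Proofs

For $\eta\in(0,1)$, the *$\eta$-noisy version* of a model lets each observed variable, independently with probability $\eta$, ignore its mechanism and take a uniform value. The extra randomness is placed in its private latent. This gives a positive model on the same graph. Every interventional distribution changes by at most $|\mathbf V|\eta$ in total variation.

### A.1 Proof of Lemma 1

**The queries are served.** Fix $i\in S$. Let $\widetilde{\mathbf X}$ be the vector of values of the classes $[X^0]$, $X\in\mathbf X_i$. Let $\widetilde{\mathbf U}$ be the vector of values of the classes $[U^i]$, for latent $U\in\mathbf A_i$. These latent classes are distinct, so $\widetilde{\mathbf U}$ has the same joint law as the original latents in $\mathbf A_i$.

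For $V\in\mathbf A_i$, the parents of $[V^i]$ are the classes $[N^i]$ with $N\in Pa(V)$. Induction in topological order shows that $[V^i]$ has value $V_{\widetilde{\mathbf X}}(\widetilde{\mathbf U})$. By (R1), the public outcomes equal $(\mathbf Y_i)_{\widetilde{\mathbf X}}(\widetilde{\mathbf U})$.

The roots of $G^S$ are independent. Since there is no conflict, $\widetilde{\mathbf X}$ is a function of roots other than those in $\widetilde{\mathbf U}$. Hence $\widetilde{\mathbf X}$ and $\widetilde{\mathbf U}$ are independent, which gives (1).

**The distribution is positive.** Fix $\mathbf v$, and let $\Omega$ be the set of latent configurations that produce $\mathbf v$ without intervention. It has probability $P(\mathbf v)>0$. Each latent has at most $k$ classes. Add unused independent draws until each has exactly $k$.

We use a standard repeated application of Jensen's inequality. Suppose an event $E(U,R)$ depends on a latent $U$ and on independent variables $R$. For independent draws $U_{(1)},\dots,U_{(k)}$ of $U$,

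$$\Pr\Big(\bigcap_{a=1}^kE(U_{(a)},R)\Big)=\mathbb E\big[\Pr(E|R)^k\big]\ge\Pr(E)^k .$$

Apply this to each latent in turn. With probability at least $P(\mathbf v)^{k^{|\mathbf U|}}$, every selection of one draw per latent lies in $\Omega$. Independently, all free classes agree with $\mathbf v$ with positive probability.

On these two events, every observed class agrees with $\mathbf v$, by induction. Indeed, the observed parents of a non-free class agree with $\mathbf v$, and its latent parents extend to a selection in $\Omega$. So $\mathbf v$ has positive probability. $\square$

### A.2 Proof of Lemma 2

**The recording model.** In the model $M_n$, every latent is uniform on $[n]$, and every observed variable is the tuple of the values of its parents. Its domain is the full product of its parents' domains. This is a finite version of the term model used in unification.

Let $p=(U=N_0\to\dots\to N_s)$ be a directed path from a latent, and let $a$ be any element of the domain of $N_s$. Define $a[p]\in[n]$ by taking the $N_{s-1}$-component of $a$, then the $N_{s-2}$-component of the result, and so on. Let $\Pi$ be the number of directed paths in $G$ from a latent to an observed node. Until the last step, effects and biases refer to $M_n$.

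**A coupling.** Draw $\widetilde{\mathbf V}\sim\widetilde P$. For each $i$, using fresh randomness, do the following.

- Given $\widetilde{\mathbf X}_i=\mathbf x$, couple $\widetilde{\mathbf Y}_i$ maximally with a variable $\mathbf Y_i'\sim K_i(\cdot|\mathbf x)$.
- Draw $\mathbf u^{(i)}$ uniformly among the latent configurations that produce $\mathbf Y_i'$ under $do(\mathbf x)$.

Conditionally on each $\mathbf x$, the vector $\mathbf u^{(i)}$ is uniform on all configurations. It is therefore independent of $\widetilde{\mathbf X}_i$. Put $T_0=\{i:\widetilde{\mathbf Y}_i=\mathbf Y'_i\}$. By maximality of the couplings, $\Pr(i\notin T_0)=e_i(\widetilde P)$.

**Conflicts are unlikely.** Fix an outcome of this experiment and consider Glue$(G,T_0)$. Give $V^0$ the value $\widetilde V$, and give $N^i$ the value $N_{\widetilde{\mathbf X}_i}(\mathbf u^{(i)})$. This respects the convention $X^i=X^0$ for $X\in\mathbf X_i$.

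Consider the relation "copies of the same node with equal values". It satisfies (R1) by the definition of $T_0$. It satisfies (R2) because the value of $V^i$ lists the values of its parents. Hence it contains $\sim$, and every class has a well-defined value. Along an arrow $[N^j]\to[V^j]$, the value of the tail is the $N$-component of the value of the head.

A conflict from $[U^i]$ to $[X^0]$ projects to a path $p$ in $G$ from $U$ to $X\in\mathbf X_i$. It thus forces

$$u^{(i)}_U=\widetilde X[p].$$

For fixed $i$ and $p$, the left side is uniform on $[n]$ and independent of the right side. The equality therefore has probability $1/n$. By a union bound, $T_0$ has a conflict with probability at most $k\Pi/n$.

Let $T=T_0$ if $T_0$ is conflict-free, and $T=\emptyset$ otherwise. Then $e_i(\widetilde P)\ge\Pr(i\notin T)-k\Pi/n$.

Passing to the $\eta$-noisy version of $M_n$ keeps the observed domains and changes each $e_i(\widetilde P)$ by at most $|\mathbf V|\eta$. Choose $n$ and $\eta$ with $k\Pi/n+|\mathbf V|\eta\le\delta$. $\square$

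### A.3 Proof of Theorem 1

If $S$ has no conflict, divide the glued distribution by $P$. By Lemma 1 this is a weight serving $S$.

Suppose $S$ has a conflict. Adding queries only adds copies, merges and arrows, so every superset of $S$ has a conflict. Every conflict-free $T$ therefore omits some element of $S$. In the model of Lemma 2 with $\delta<1/k$, every $\widetilde P$ satisfies

$$\sum_{i\in S}e_i(\widetilde P)\ge 1-k\delta>0. \tag{3}$$

So no weight serves $S$ in that model.

For the running time, merges among copies of $N$ are generated only by (R1) and by (R2) at the children of $N$. Process the nodes in reverse topological order. At each node, compute the connected components of the pending merges. In each class, choose a representative among the non-public copies, and apply (R2) to it and each other non-public member. This builds $G^S$ in time $O(k|G|)$. Line 4 needs one search of $G^S$ per query. $\square$

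### A.4 Proof of Proposition 1

Put $r=q+1$. The graph consists of $r$ chains with a common observed source and sink:

$$Z\to C_{a,1}\to\dots\to C_{a,r}\to B,\qquad a\in[r].$$

Let $\mathbf C_t=\{C_{a,t}:a\in[r]\}$. There are $r$ blocks of two queries. Block $t$ contains $i_t=(\mathbf C_t,B)$. It also contains $j_t=(\emptyset,\{C_{t,t},C_{t+1,t}\})$ if $t<r$, and $j_r=(C_{1,r},C_{r,r})$ if $t=r$.

**The full set has a conflict.** Rule (R1) gives $B^{i_t}\sim B^{i_1}$. Applying (R2) backwards along chain $a$ gives $C_{a,t}^0\sim C_{a,t}^{i_1}$. If $C_{a,t}$ is an outcome of $j_t$, then (R1) and further uses of (R2) give $C_{a,1}^{j_t}\sim C_{a,1}^0$.

Both $j_t$ and $j_{t+1}$ have an outcome on chain $t+1$. Hence their copies of $Z$ merge, as do their copies of $U_Z$. The following path is then a conflict for $j_r$:

$$[U_Z^{j_r}]=[U_Z^{j_1}]\to[Z^{j_1}]\to[C_{1,1}^0]\to\dots\to[C_{1,r}^0].$$

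**Omitting any block removes all conflicts.** No latent in $\mathbf A_{i_t}$ is an ancestor of $\mathbf C_t$, and $j_t$ has no treatment for $t<r$. Only $j_r$ can have a conflict, and it must run from $U_Z$ along chain 1. The only query whose set $\mathbf A$ contains $C_{1,1}$ is $j_1$. A conflict thus requires blocks 1 and $r$, together with $U_Z^{j_1}\sim U_Z^{j_r}$.

Suppose a block $s$ with $1<s<r$ is omitted. Merge all copies of each node other than $Z$ and $U_Z$. Group the non-public copies of $Z$, and those of $U_Z$, according to whether their block precedes or follows $s$. This relation satisfies (R1). It satisfies (R2) because $C_{a,1}$ belongs only to $\mathbf A_{j_{a-1}}$ and $\mathbf A_{j_a}$, and these blocks lie on the same side of $s$ when both are present. So it contains $\sim$, and it separates $U_Z^{j_1}$ from $U_Z^{j_r}$.

**Small domains admit a common weight.** Fix a positive model in which $B$ has at most $q$ values. Let $\mathcal C_t$ be the set of $B$-marginals of strictly positive distributions on $(\mathbf C_t,B)$ that serve block $t$. These $q+1$ sets are convex and lie in an affine space of dimension at most $q-1$. By Theorem 1, any $q$ of them intersect.

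Helly's theorem states that a finite family of convex sets in $\mathbb R^{q-1}$ has a common point if every $q$ of them do. Draw $B$ from such a common marginal. Given $B$, draw the layers $\mathbf C_t$ independently from the corresponding distributions, and draw $Z$ uniformly. The result is strictly positive and serves every query. $\square$

### A.5 Proofs of Theorem 2 and Corollary 1

The implication (1)⇒(2) is immediate.

**(2)⇒(3).** Suppose $X_i$ is confounded in $G_j$, with paths $p$ through $X_i$ and $p'$ avoiding it. Along $p$, let $L$ be the last node before $X_i$ that lies on $p'$, and let $N$ be the first such node after $X_i$. The two segments from $L$ to $N$ are internally disjoint.

If either path contains $X_j$, then both begin with $U_{X_j}\to X_j$. Hence $X_j$ does not occur after $L$ on either path.

Let $L$ be a fair bit, and copy it along both segments. Let $N$ be the sum modulo 2 of the two arriving bits, and copy $N$ to $Y$ along $p$. All other observed variables are independent fair bits. Take the $\eta$-noisy version of this model, and let $s$ count the nodes after $L$ used in the construction.

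Under $do(x_j)$, we have $Y=0$ if noise affects none of these $s$ nodes, and $Y$ is fair otherwise. Under $do(x_i)$, the bit reaching $N$ along $p'$ is fair and independent of the other arriving bit, so $Y$ is fair. Thus, for all treatment values,

$$\mathbb E[Y|do(x_j)]=\tfrac12\big(1-(1-\eta)^s\big)<\tfrac12=\mathbb E[Y|do(x_i)].$$

A weight as in (2) would make $\mathbb E_{P^{\mathcal W}}[Y]$ equal to both sides. The contradiction holds for every $\eta\in(0,1)$, and $P$ tends to the uniform distribution as $\eta\to1$.

**(3)⇒(1).** We use one randomized experiment to imitate the others, a device that also appears in causal bandits [2]. Let $X_1$ be the first treatment in a topological order, and set

$$\widetilde P(\mathbf v)=P(x_1)\,P(\mathbf v\setminus x_1|do(x_1))\ \ge\ P(x_1)P(\mathbf v)>0 .$$

This is the observed distribution of a model on $G_1$, and it serves query 1.

Let $i>1$. No directed path from $X_i$ meets $X_1$, so $X_i$ remains an ancestor of $Y$ in $G_1$. Since it is not confounded there, the latents that determine $X_i$ are disjoint from those that determine $Y$ under $do(x_i)$. Therefore

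$$\widetilde P(y|x_i)=\sum_{x_1}P(x_1)P(y|do(x_1,x_i)). \tag{4}$$

In the original model, $X_1$ is not a descendant of $X_i$, so $Y_{x_i}=Y_{x_1,x_i}$ on the event $X_1=x_1$. If $X_1$ has no directed path to $Y$ in $G_i$, then $Y_{x_1,x_i}$ does not depend on $x_1$. Otherwise, since $X_1$ is not confounded in $G_i$, the variables $X_1$ and $Y_{x_1,x_i}$ are functions of disjoint sets of latents. In both cases (4) equals $P(y|do(x_i))$. $\square$

**Corollary 1.** If no $X_i$ is confounded in $G$, then $P(y|x_i)=P(y|do(x_i))$ for all $i$. Conversely, suppose some $X_i$ is confounded in $G$. We show that condition (3) fails.

If a treatment $X_b$ is an ancestor of another treatment $X_a$, then $X_a$ is confounded in $G_b$. The paths are $U_{X_b}\to X_b\to Y$ and $U_{X_b}\to X_b\to\dots\to X_a\to Y$.

Otherwise, every directed path contains at most one treatment. Since $k\ge3$, some $X_j$ lies on neither of the two paths that confound $X_i$. Both paths survive in $G_j$. $\square$

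### A.6 Proof of Theorem 3

For Part 1, choose for each shareable set $S$ a weight $\mathcal W_S$ that serves it, and put $\mathcal W=\sum_S\Pr(T=S)\mathcal W_S$. The bias $e_i$ is convex and at most one, and it vanishes on the components with $i\in S$. This gives the bound.

Part 2 is Lemma 2 combined with Theorem 1.

By Parts 1 and 2, the left side of Part 3 equals $1-\max_T\min_i\Pr(i\in T)$, where the maximum is over random shareable sets. A fractional cover of total mass $a$ normalizes to a random set with $\min_i\Pr(i\in T)\ge1/a$. Conversely, dividing the law of $T$ by $\min_i\Pr(i\in T)$, when this is positive, gives a fractional cover. Singletons are conflict-free, so covers exist. The maximum is therefore $1/\chi_f$.

For Part 4, $\chi$ weights suffice by definition. Inequality (3) holds in one model for all conflicting sets simultaneously. In that model, the set of queries served by any weight is shareable, so at least $\chi$ weights are needed. $\square$

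### A.7 Proof of Theorem 4

Give each query an isolated outcome of its own. For each minimal non-member $F=\{i_1,\dots,i_r\}$ of $\Delta$, where necessarily $r\ge2$, add a separate chain $V_1\to\dots\to V_r$. For $t<r$, add the treatment $V_t$ and the outcome $V_{t+1}$ to query $i_t$. Add the treatment $V_r$ and the outcome $V_1$ to query $i_r$. There are no hidden confounders, so all effects are identifiable.

Algorithm 1 acts separately on each connected component. Within the chain for $F$, the set $\mathbf A_{i_t}$ consists of that query's outcome and its private latent. These sets are disjoint, so (R2) merges nothing. For $t<r$, the arrow $[V_t^0]\to[V_{t+1}^0]$ is present exactly when $i_t\in S$.

Only query $i_r$ has a latent that is an ancestor of its treatment in this chain. Its conflict requires all the arrows of the chain. Hence this component has a conflict exactly when $F\subseteq S$. By Theorem 1, the shareable sets are those containing no minimal non-member, which are the members of $\Delta$.

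Now let $\Delta$ be the family of independent sets of a graph or a 3-uniform hypergraph on $k$ vertices. The construction has polynomial size, and $\chi$ and $\chi_f$ are the usual chromatic numbers. The hardness claims follow from three known results:

- Deciding 2-colorability of 3-uniform hypergraphs is NP-complete [7].
- Computing the fractional chromatic number of a graph is NP-hard [8].
- Approximating the chromatic number of a $k$-vertex graph within $k^{1-\epsilon}$ is NP-hard for every fixed $\epsilon>0$ [19].

Finally, a partition into two shareable sets can be checked with Algorithm 1, so deciding whether $\chi\le2$ is in NP. $\square$

### A.8 Proof of Theorem 5

Let $\mu$ be the measure that puts mass $\mathcal W(\mathbf V_{(t)})/m$ on each observation. Let $D_i$ be the $\ell_1$ distance between the $(\mathbf X_i,\mathbf Y_i)$-marginals of $\mu$ and $P^{\mathcal W}$.

Each $\mu(\mathbf x_i,\mathbf y_i)$ has mean $P^{\mathcal W}(\mathbf x_i,\mathbf y_i)$ and variance at most $cP^{\mathcal W}(\mathbf x_i,\mathbf y_i)/m$. By Cauchy–Schwarz, $\mathbb E D_i\le\sqrt{cd/m}$. Replacing one observation changes $D_i$ by at most $2c/m$, so McDiarmid's bounded differences inequality gives

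$$\Pr(D_i>\mathbb ED_i+s)\le\exp\big(-ms^2/(2c^2)\big).$$

With probability at least $1-\delta$, we therefore have $D_i\le\gamma$ for all $i$.

On this event, the total mass $z$ of $\mu$ satisfies $|z-1|\le\gamma\le1/2$. Hence $w_t^*=\mathcal W(\mathbf V_{(t)})/z$ is feasible in Line 2 of Algorithm 2. Each $(\mathbf X_i,\mathbf Y_i)$-marginal of $\widehat P^{w^*}=\mu/z$ is within $2\gamma$ of that of $P^{\mathcal W}$ in $\ell_1$.

By the triangle inequality, $e_i$ is 1-Lipschitz in this distance, and $|\hat e_i-e_i|\le\varepsilon$ on every distribution. Optimality of $\hat w$ now gives

$$\max_ie_i(\widehat P^{\hat w})\le\max_i\hat e_i(\widehat P^{w^*})+\varepsilon\le\max_ie_i(P^{\mathcal W})+2\gamma+2\varepsilon .\qquad\square$$
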